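# The Exact Price of Late Arrivals in Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collaborative bandit model, each agent seeks the arm with the best *mixed* reward, a weighted average of several agents' local rewards. Agents must therefore explore on one another's behalf. Existing regret bounds assume that all agents start together. We ask how much is lost when they join in $J$ successive cohorts, and we determine the answer exactly. Relative to the optimal logarithmic regret for a simultaneous start, the best factor that can be guaranteed is a number $\rho_J$ given by a scalar recursion:
$$\rho_1=1,\qquad \rho_2=\frac98,\qquad \rho_3=\frac{1+\sqrt2}{2},\qquad \rho_J=2-(2+o(1))\Big(\frac{\pi}{J}\Big)^{2/3}.$$
The factor $2$ is attainable with no knowledge of future arrivals, for any numbers of agents and arms, using $2+o(1)$ expected communication rounds per cohort. The lower bound holds even if the weights and arrival times are known in advance. In contrast, recomputing the optimal allocation at each arrival loses a factor $\Theta(\log^2 J)$ in the worst case.

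## 1 Introduction

A learner in a stochastic bandit pays for information by playing suboptimal arms. Its *regret* over $T$ steps is the total reward lost in this way. The smallest achievable regret grows like $\log T$, and its coefficient is the cost of the cheapest allocation of plays that rules out every suboptimal arm (Lai and Robbins, 1985; Graves and Lai, 1997).

In the collaborative model of Shi et al. (2021) and Réda et al. (2022), this allocation is shared among $M$ agents. Each agent observes its own *local* rewards but is evaluated on a weighted average of the local rewards of several agents. One observation can then serve many agents. The cheapest allocation takes extra samples where they are widely useful and saves samples elsewhere.

Computing this allocation requires knowing what every agent will need. In applications, however, clinical sites join a trial at different dates, and clients join a federated system while it is running. Regret paid before their arrival cannot be refunded. *How much does it cost that the agents do not all start together?*

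A small example shows that there is a cost. Suppose the first cohort needs two agents to sample a bad arm, with counts whose harmonic mean is at least $1/2$ in suitable units. A later agent will need one of the two counts to reach $1$, but we do not yet know which. In hindsight, the counts $1$ and $1/3$ suffice. Without hindsight, the other count is already at least $1/2$ on average when the newcomer arrives. The cost rises from $4/3$ to $3/2$, a factor of $9/8$. We determine how far such losses can compound.

### 1.1 Related Work and Contribution

Réda et al. (2022) proved a regret lower bound $c^*\log T$, where $c^*$ is the value of an allocation program. Shidani and Vakili (2023) matched it up to an absolute constant with their algorithm CExp$^2$. It estimates the gaps in a short first phase, calls an oracle for the program once, and follows the resulting allocation. Both papers assume a simultaneous start.

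With late arrivals, the constraints of the program are revealed over time and the allocation can only increase. This is an online covering problem. For general linear constraints, the optimal competitive ratio grows logarithmically with the number of variables (Buchbinder and Naor, 2009), which here is of order $KM$ for $K$ arms. We show that the collaborative constraints admit a ratio free of $K$ and $M$, and we find its exact value.

Our benchmark is the exact constant $c^\circ\in[c^*,2c^*]$ for a simultaneous start. We prove three results.

- No uniformly efficient algorithm guarantees a factor below $\rho_J$, even with unlimited communication (Theorem 4).
- A *proximal* version of CExp$^2$ has regret at most $(\rho_Jc^\circ+o(1))\log T$. If $J$ is unknown, the bound is $(2c^\circ+o(1))\log T$ (Theorem 6).
- Calling the ordinary oracle at each arrival loses a worst-case factor $\Theta(\log^2J)$, even when earlier samples are reused (Proposition 8).

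The double exploration design is due to Shidani and Vakili. For $J=1$, the attainability of $c^\circ$ is what structured bandit theory predicts (Combes et al., 2017; Hao et al., 2020). Our contribution is the case $J\ge2$, including the proximal oracle and its sharp analysis.

### 1.2 Paper Structure

Section 2 defines the model and states the lower bound. Section 3 presents the algorithm and its guarantees, and Section 4 analyzes it. Appendix A credits related techniques. The other appendices contain the remaining proofs.

## 2 Problem formulation

There are $K\ge2$ arms, $M$ agents and a known horizon $T$. When agent $m$ plays arm $k$, it observes an independent draw from a fixed $1$-sub-Gaussian distribution with mean $\mu_{k,m}\in\mathbb R$. The weight matrix $W=(w_{n,m})$ is nonnegative, with columns summing to one. As in the lower bound of Réda et al. (2022, Theorem 1), we assume $w_{m,m}>0$. The mixed means and gaps are
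$$\mu'_{k,m}=\sum_n w_{n,m}\mu_{k,n},\qquad \Delta_{k,m}=\max_{k'}\mu'_{k',m}-\mu'_{k,m}.$$
Unless stated otherwise, each agent has a unique best arm $k_m^*$. The smallest positive gap is $\Delta_{\min}$ and the largest gap is $\Delta_{\max}$.

The agents are partitioned into $J$ cohorts. Cohort $j$ joins at time $t_j$ and stays until $T$, where $1=t_1<\dots<t_J\le T$ and $t_{J+1}=T+1$. Let $\mathcal M_j$ be the union of the first $j$ cohorts. An agent in cohort $j$ puts weight only on agents in $\mathcal M_j$, so its objective does not involve rewards that nobody can yet observe. Each arrival, together with the newcomers' weights, is public when it occurs. In a communication round, the agents present exchange messages through a server.

Let $\tau_{k,m}(t)$ count the plays of arm $k$ by agent $m$ up to time $t$. The regret is
$$\mathcal R(T)=\sum_{k,m}\Delta_{k,m}\,\mathbb E[\tau_{k,m}(T)].$$
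The case $J=1$ is the original model. In asymptotic regret bounds, the weights, cohorts and reward distributions are fixed, while the arrival times may depend on $T$. The *regular schedule* is $t_j=1+\lfloor (j-1)T/J\rfloor$.

### 2.1 Regret Lower Bound

Let $\mathcal I_j=\{(k,m):m\in\mathcal M_j,\ k\ne k_m^*\}$ be the set of *costly pairs* after $j$ arrivals. For costly pairs $e=(k,m)$ and $i=(k',n)$, put
$$a_{e,i}=w_{n,m}^2\,\mathbf 1\{k'\in\{k,k_m^*\}\}.$$
Define
$$\mathcal Q_j=\Big\{q\in(0,\infty)^{\mathcal I_j}:\ \sum_{i\in\mathcal I_j}\frac{a_{e,i}}{q_i}\le\frac{\Delta_e^2}{2}\ \text{ for all }e\in\mathcal I_j\Big\},\qquad c^\circ=\min_{q\in\mathcal Q_J}\sum_i\Delta_iq_i. \tag{1}$$
For $l\le j$, the restriction of a member of $\mathcal Q_j$ to $\mathcal I_l$ lies in $\mathcal Q_l$. The value $c^\circ$ does not depend on the division into cohorts.

The program for $c^*$ bounds the contributions of arms $k$ and $k_m^*$ to constraint $e$ separately, each by $\Delta_e^2/2$, whereas (1) bounds their sum. Hence $c^*\le c^\circ\le2c^*$.

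The lower bounds concern unit-variance Gaussian rewards and the regular schedule. The algorithm may know $W$, the cohorts and the schedule, and it may communicate at every step. It is *uniformly efficient* if $\mathcal R(T)=o(T^\beta)$ for every $\beta>0$ and every real matrix of means. The standard change of measure shows that each cohort's constraints must be met before the next cohort arrives.

**Lemma 1.** *Consider a uniformly efficient algorithm, and let $\bar\tau_i^j=1+\mathbb E[\tau_i(t_{j+1}-1)]$. For every $j\le J$ and $e\in\mathcal I_j$,*
$$\limsup_{T\to\infty}\ \sum_{i\in\mathcal I_j}\frac{a_{e,i}\log T}{\bar\tau_i^j}\le\frac{\Delta_e^2}{2}.$$
*In particular, $\liminf_T\mathcal R(T)/\log T\ge c^\circ$.*

The cost of meeting these successive deadlines is described by the following numbers.

**Definition 2.** For $\rho\in[1,2]$, set $z_0=0$. For as long as the square root is real, set
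$$u_j=\Big(1-\sqrt{1-1/\rho-z_{j-1}^2}\Big)^{-1},\qquad z_j=1-\frac{u_j}{2\rho}. \tag{2}$$
Let $\rho_J$ be the largest $\rho\in[1,2]$ for which $u_1,\dots,u_J$ are defined and $u_J=1$.

Expanding $(1-1/u_j)^2=1-1/\rho-z_{j-1}^2$ gives the relations used in the proofs:
$$u_j\ge1,\qquad u_j=2\rho(1-z_j),\qquad 2z_j=\frac1{u_j}+u_jz_{j-1}^2. \tag{3}$$

**Lemma 3.** *The numbers $\rho_J$ are well defined, strictly increasing and smaller than $2$. At $\rho=\rho_J$, we have $u_j>1$ for all $j<J$. Moreover, $\rho_1=1$, $\rho_2=9/8$, $\rho_3=(1+\sqrt2)/2$, and $2-\rho_J\sim2(\pi/J)^{2/3}$ as $J\to\infty$.*

**Theorem 4.** *Let $J\ge1$ and $\rho'<\rho_J$. There exist a weight matrix, a partition into $J$ cohorts, and a finite family of two-armed Gaussian instances with the following property. Every uniformly efficient algorithm satisfies, on at least one of these instances,*
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\log T}\ge\rho'c^\circ.$$

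The proofs are in Appendices B, C and D.

### 2.2 Confidence Intervals

Our algorithm chooses its sample sizes from separate data, so an elementary bound suffices. Suppose each $\mu_{k,n}$ is estimated by averaging $N_{k,n}$ observations, where the counts are independent of those observations. Let $\tilde\mu'$ be the resulting mixed means. For distinct arms $k$ and $k'$, put
$$D=\tilde\mu'_{k',m}-\tilde\mu'_{k,m},\qquad V=\sum_nw_{n,m}^2\Big(\frac1{N_{k,n}}+\frac1{N_{k',n}}\Big).$$
Conditionally on the counts, Chernoff's bound gives, for either sign and all $x\ge0$,
$$\mathbb P\big(\pm(D-\mathbb ED)\ge x\big)\le\exp\big(-x^2/(2V)\big). \tag{4}$$

## 3 Collaborative Learning with Late Arrivals: A Regret Minimization Algorithm

The solution of (1) can move substantially when a cohort joins. Following it wastes samples, because counts that it lowers have already been paid for. We instead keep each allocation close to the previous one in a weighted $\chi^2$ divergence.

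**Definition 5.** For $p\in[0,\infty)^{\mathcal I_j}$, the *proximal oracle* is
$$\mathcal P_j(\Delta;p)=\operatorname*{arg\,min}_{q\in\mathcal Q_j}\ \sum_{i\in\mathcal I_j}\Delta_i\frac{(q_i-p_i)^2}{q_i}.$$

At $p=0$, this is the ordinary oracle for (1). Given factors $\gamma_j\ge0$, define
$$q^0=0,\qquad q^j=\mathcal P_j(\Delta;\gamma_jq^{j-1}),\qquad c_\gamma=\sum_{i\in\mathcal I_J}\Delta_i\max_{j\le J}q_i^j. \tag{5}$$
Allocations are extended by zero to agents who have not yet arrived. The value of $\gamma_1$ is irrelevant.

### 3.1 Description of Prox-CExp$^2$ Algorithm

For $T\ge16$, let
$$\tau_1=\lceil\sqrt{\log T}\rceil,\qquad \tau_2=\lceil\log^2T\rceil,\qquad \eta=1/\log\log T.$$
For every arm, each agent keeps two disjoint lists of observations, a *pilot* list and a *main* list. Observations not requested for a list are discarded. Stage $j$ starts at $t_j$. If another cohort arrives, the current stage is abandoned and all lists are retained.

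**Initial Exploration.** This phase lasts $K\tau_1$ steps. Each agent present fills its pilot lists to length $\tau_1$ and plays arbitrarily in any spare steps. The agents share their pilot means and form mixed estimates $\hat\mu'$. They set
$$\hat k_m\in\arg\max_k\hat\mu'_{k,m},\qquad \hat\Delta_{k,m}=\max\{\hat\mu'_{\hat k_m,m}-\hat\mu'_{k,m},\ \eta\}\quad(k\ne\hat k_m).$$

**Guided Exploration.** This phase lasts $K\tau_2$ steps. The agents run (5) through step $j$, with $(\hat k,\hat\Delta)$ in place of $(k^*,\Delta)$, and obtain $\hat q^j$. The targets are
$$N_{\hat k_m,m}^j=\tau_2,\qquad N_{k,m}^j=\min\big\{\lceil(1+\eta)\hat q_{k,m}^j\log T\rceil,\ \tau_2\big\}\quad(k\ne\hat k_m).$$
Each agent extends any main list that is shorter than its target, and plays $\hat k_m$ in spare steps. The agents share the mean of the *first* $N_{k,m}^j$ entries of each main list, and form mixed estimates $\tilde\mu'$.

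**Exploitation/Fallback.** Let $V_{k,m}$ be the quantity $V$ in (4) for the arms $k,\hat k_m$ and the counts $N^j$. Put $\Omega_{k,m}=\sqrt{2V_{k,m}\log T}$. The agents check the condition
$$\mathcal C_j=\big\{\tilde\mu'_{\hat k_m,m}-\tilde\mu'_{k,m}\ge\Omega_{k,m}\ \text{ for all }m\in\mathcal M_j,\ k\ne\hat k_m\big\}.$$
If it holds, agent $m$ plays $\hat k_m$ for the rest of the stage. Otherwise, the agents spend $K\tau_2$ steps filling all main lists to length $\tau_2$. They share the means of these lists, and each then plays its empirically best mixed arm.

> **Algorithm 1: Prox-CExp$^2$.** On the arrival of cohort $j$:
>
> 1. Fill the pilot lists, communicate, and compute $\hat k$ and $\hat\Delta$.
> 2. Compute $\hat q^l=\mathcal P_l(\hat\Delta;\gamma_l\hat q^{l-1})$ for $l=1,\dots,j$, starting from $\hat q^0=0$.
> 3. Extend the main lists to the targets $N^j$, and communicate.
> 4. If $\mathcal C_j$ holds, exploit $\hat k$.
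> 5. Otherwise, fill all main lists, communicate, and exploit the new estimates.

**Theorem 6.** *Uniformly over the arrival times, Prox-CExp$^2$ has the following guarantees.*

*(a) With $\gamma_j=1$, which needs no information about future cohorts,*
$$\mathcal R(T)\le(2c^\circ+o(1))\log T.$$

*(b) With $\gamma_j=u_j/u_{j-1}$ for $j\ge2$, where $u$ is given by (2) at $\rho=\rho_J$,*
$$\mathcal R(T)\le(\rho_Jc^\circ+o(1))\log T.$$

*On instances with tied best arms the regret is $O(\log^2T)$, so the algorithm is uniformly efficient.*

By Theorem 4 and Lemma 3, the factor $\rho_J$ is optimal for each $J$, and $2$ is the smallest factor valid for all $J$.

**Lemma 7.** *Prox-CExp$^2$ uses at most three communication rounds per cohort. With probability $1-o(\log^{-2}T)$, it uses at most two for every cohort.*

### 3.2 An Example of a Suboptimal Rule: Recomputing the Allocation

The direct extension of CExp$^2$ calls the ordinary oracle at each arrival and collects only the samples still missing. This is the choice $\gamma_j=0$. Write $c_0$ for the corresponding value in (5).

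**Proposition 8.** *With $\gamma_j=0$ and the regular schedule, $\mathcal R(T)/\log T\to c_0$. Every instance satisfies*
$$c_0\le(1+\log_2J)^2c^\circ.$$
*There is an absolute constant $\kappa>0$ such that, for every $J\ge2$, some two-armed instance satisfies $c_0\ge\kappa(\log J)^2c^\circ$.*

The proof is in Appendix F.

## 4 Analysis

We first show that the regret is at most $(c_\gamma+o(1))\log T$, and then compare $c_\gamma$ with $c^\circ$. Both steps use the following lemma, proved in Appendix E.

**Lemma 9.** *The minimizer $q=\mathcal P_j(\Delta;p)$ exists and is unique. For fixed best arms, it is continuous in $\Delta>0$ and $p\ge0$. It satisfies $q\ge p$ coordinatewise, and*
$$\sum_{i\in\mathcal I_j}\Delta_i(q_i^2-p_i^2)\Big(\frac1{r_i}-\frac1{q_i}\Big)\le0\qquad\text{for all }r\in\mathcal Q_j. \tag{6}$$

Draw all pilot and main lists in advance. The estimates, targets and tests of every stage are then functions of these lists, whether or not the stage is completed. The targets depend only on the pilot lists, so (4) applies conditionally on them.

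Let $\xi=(\log T)^{-1/8}$. Let $\mathcal E$ be the event that every pilot mean is within $\xi$ of its expectation, and let $\mathcal B=\bigcap_j\mathcal C_j$. Then
$$\mathbb P(\text{not }\mathcal E)\le2KM\exp\big(-(\log T)^{1/4}/2\big).$$
On $\mathcal E$, for large $T$, we have $\hat k=k^*$ and $|\hat\Delta_e-\Delta_e|\le2\xi$ for every costly pair $e$. By Lemma 9, $\hat q^j=q^j+o(1)$ uniformly on $\mathcal E$. In particular, the cap $\tau_2$ is inactive for costly pairs.

The allocation $\hat q^j$ is feasible for the estimated gaps, and the pairs that are not costly contribute at most $1/\tau_2$ to $V_e$. Since $\xi=o(\eta)$, it follows that on $\mathcal E$, for large $T$,
$$\Omega_e^2\le\frac{(\Delta_e+2\xi)^2}{1+\eta}+\frac2{\log T}\le(1-\eta/4)^2\Delta_e^2.$$
By (4), the comparison indexed by $e$ then fails with conditional probability at most
$$\exp\Big(-\frac{(\Delta_e-\Omega_e)^2}{\Omega_e^2}\log T\Big)\le\exp(-\eta^2\log T/16).$$
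A union bound gives
$$\mathbb P\big(\text{not }(\mathcal E\cap\mathcal B)\big)=o(\log^{-2}T). \tag{7}$$
A third communication round occurs only after a failed test, so this proves Lemma 7.

**Regret in Initial Exploration.** These phases cost at most $JMK\tau_1\Delta_{\max}=o(\log T)$.

**Regret in Guided Exploration.** On $\mathcal E\cap\mathcal B$, a costly pair $i$ is played at most $\max_jN_i^j$ times over all guided phases. The resulting regret is at most $(c_\gamma+o(1))\log T$, with equality if no phase is interrupted. On the complementary event, guided exploration and fallback sampling together cost at most $2JMK\tau_2\Delta_{\max}$. By (7), this contributes $o(1)$ in expectation.

**Regret in Exploitation.** Suppose some $\hat k_m$ is suboptimal. Applying (4) to its comparison with a best arm shows that $\mathcal C_j$ has conditional probability at most $1/T$. The estimates from the full main lists select a suboptimal arm with probability at most $KM\exp(-\tau_2\Delta_{\min}^2/4)=o(1/T)$. Exploitation therefore costs $O(1)$.

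This last argument also applies when best arms are tied. All other phases last $O(\log^2T)$ steps in total, which proves the final claim of Theorem 6. With unique best arms, we have shown that
$$\mathcal R(T)\le(c_\gamma+o(1))\log T \tag{8}$$
uniformly over schedules. Equality holds under the regular schedule, because no exploration phase is then interrupted for large $T$.

**Cost of the Allocations.** It remains to prove the following bound.

**Lemma 10.** *Suppose $\rho$, $(u_j)_{j=1}^J$ and $(z_j)_{j=0}^J$ satisfy (3), and $\gamma_j=u_j/u_{j-1}$ for $j\ge2$. Then $c_\gamma\le\rho c^\circ$.*

*Proof.* For each costly pair $i$, set $x_{i,0}=0$ and
$$x_{i,j}=\frac{q_i^j}{u_j},\qquad S_{i,j}=\sum_{l=1}^j\frac{x_{i,l}^2-x_{i,l-1}^2}{u_lx_{i,l}},$$
with $0/0=0$. At step $j$, the oracle is called with $p_i=u_jx_{i,j-1}$. Lemma 9 therefore shows that $x_{i,j}$ is nondecreasing in $j$.

Let $q^\circ$ attain $c^\circ$. Apply (6) at step $j$, with $r$ the restriction of $q^\circ$. Dividing by $u_j^2$ and summing over $j$ gives
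$$\sum_i\Delta_i\Big(\frac{x_{i,J}^2}{q_i^\circ}-S_{i,J}\Big)\le0. \tag{9}$$

Now fix $i$ and omit it from $x$ and $S$. For $x_j>0$, the last relation in (3) gives the identity
$$2z_{j-1}x_{j-1}+\frac{x_j^2-x_{j-1}^2}{u_jx_j}=2z_jx_j-\frac{(x_{j-1}-u_jz_{j-1}x_j)^2}{u_jx_j}. \tag{10}$$
By induction, $S_j\le2z_jx_j$, the case $x_j=0$ being trivial. Since $u_l\ge1$ and $x$ is nondecreasing, we also have $S_J-S_j\le2(x_J-x_j)$. Thus, for every $j$,
$$\frac{q_i^j}{\rho}+S_J=2(1-z_j)x_j+S_J\le2x_J\le q_i^\circ+\frac{x_J^2}{q_i^\circ}.$$
Take the maximum over $j$, multiply by $\Delta_i$, and sum over $i$. By (9), $c_\gamma/\rho\le c^\circ$. ∎

Theorem 6(b) follows from (8) and Lemma 10 with $\rho=\rho_J$. For part (a), take $\rho=2$, $u_j=2$ and $z_j=1/2$ for all $j$, including $z_0$. These constant sequences satisfy (3) and give $\gamma_j=1$. This completes the proof of Theorem 6.

## 5 Conclusion

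Late arrivals increase the optimal logarithmic regret of collaborative bandits by a worst-case factor of exactly $\rho_J<2$. A proximal term in the allocation oracle is enough to attain this factor. The result is asymptotic in $T$ and takes the worst case over weight matrices of all sizes. We have not determined the exact factor for a prescribed weight matrix, or the effect of departures.

## Appendix A. Other related work

Rosenski et al. (2016) study changing populations in bandits with collisions. Xu (2026) studies open systems in which all agents track the best arm for the current population. In our setting each agent has its own fixed objective, and the loss comes from committing to exploration before later needs are known. The pattern of estimating an allocation, verifying it and keeping a fallback also appears in Lattimore and Szepesvári (2017).

Azar et al. (2014) extend online covering to convex objectives under linear constraints. Sharp dimension-free ratios for other online allocation problems involving power functions appear in Devanur and Jain (2012) and Huang and Kim (2015).

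For $\gamma_j=1$, the telescoping estimate in Lemma 10 is the square-root summation inequality used for adaptive learning rates (Auer et al., 2002; Duchi et al., 2011). Ito et al. (2024) analyze the choice of learning rates by competitive ratio, up to constant factors. The scalar step in Lemma 10 solves a closely related problem.

The nested random sets in Appendix D are a standard device for online lower bounds, as in Karp et al. (1990). The limiting constant $2$ is the sharp constant in the Hardy inequality for harmonic means (Knopp, 1928). Appendix F uses the dyadic argument of the Rademacher–Menshov inequality, and its example is modeled on the logarithmic constructions showing that this inequality is sharp.

## Appendix B. Proof of Lemma 1

Suppose the claim fails for some $j$ and $e=(k,m)$. Only pairs with $a_{e,i}>0$ are considered below. Along a subsequence, $\bar\tau_i^j/\log T\to v_i\in[0,\infty]$, with $\sum_ia_{e,i}/v_i>\Delta_e^2/2$. Choose $\zeta>0$ so small that
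$$U:=\sum_i\frac{a_{e,i}}{v_i+\zeta}>\frac{(\Delta_e+\zeta)^2}{2},\qquad\text{and put}\qquad \sigma_i=\frac{(\Delta_e+\zeta)\sqrt{a_{e,i}}}{U(v_i+\zeta)}.$$
Define alternative means $\lambda$ by raising $\mu_i$ by $\sigma_i$ when $i$ has arm $k$, and lowering it by $\sigma_i$ when $i$ has arm $k_m^*$. We have $\sum_i\sqrt{a_{e,i}}\,\sigma_i=\Delta_e+\zeta$. Under $\lambda$, agent $m$ therefore prefers $k$ to $k_m^*$ by $\zeta$.

Let $P$ and $P'$ be the laws of the history before $t_{j+1}$ under $\mu$ and $\lambda$. The divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2) give, for every event $F$,
$$\mathrm{KL}(P,P')=\sum_i\frac{\sigma_i^2}{2}(\bar\tau_i^j-1),\qquad P(F)+P'(\text{not }F)\ge\tfrac12\exp(-\mathrm{KL}(P,P')).$$
Since $\sigma_i=0$ when $v_i=\infty$, along the subsequence
$$\frac{\mathrm{KL}(P,P')}{\log T}\to\sum_{i:v_i<\infty}\frac{v_i\sigma_i^2}{2}\le\frac{(\Delta_e+\zeta)^2}{2U}<1.$$
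Let $F$ be the event that agent $m$ plays $k_m^*$ in at most half of the steps from $t_j$ to $t_{j+1}-1$. Uniform efficiency gives $P(F)+P'(\text{not }F)=o(T^{\beta-1})$ for all $\beta>0$, a contradiction.

For $j=J$, the claim says that $(1+o(1))\bar\tau^J/\log T\in\mathcal Q_J$. The regret bound follows. ∎

## Appendix C. Proof of Lemma 3

**Existence.** At $\rho=2$, if $z_{j-1}\in[0,1/2]$, then $u_j\ge2$ and $z_j\in(0,1/2]$. The recursion is therefore defined for all $j$ at $\rho=2$, and its radicands are positive.

We show by induction that there is $\rho_J<2$ such that the first $J$ steps are defined and continuous on $[\rho_J,2]$, with $u_J=1$ at $\rho_J$ and $u_J>1$ above it. For $J=1$, take $\rho_1=1$. Given the claim for $J$, consider the next radicand $1-1/\rho-z_J^2$. It is continuous on $[\rho_J,2]$ and positive at $2$. At $\rho_J$ we have $z_J=1-1/(2\rho_J)$, so the radicand equals $-1/(4\rho_J^2)$. Its largest zero lies in $(\rho_J,2)$ and is the required $\rho_{J+1}$. Since $\rho_J>\rho_j$ for $j<J$, we also get $u_j>1$ at $\rho_J$.

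**Small values.** Write $g=\sqrt{1-1/\rho}$, so that $z_1=(1-g)/2$. The condition $u_2=1$ means $z_1=g$. This gives $g=1/3$ and $\rho=9/8$.

The condition $u_3=1$ means $z_2=g$, or equivalently $u_2=2/(1+g)$. By (2), this is $g^2=(1-g)^2/2$. Hence $g=\sqrt2-1$ and $\rho=(1+\sqrt2)/2$.

**Asymptotics.** Take $\rho=\rho_J$. Put $\delta=1/(2\rho)-1/4>0$ and $\psi(z)=\delta+(z-1/2)^2$. By (3),
$$z_j^2-z_{j-1}^2=\Big(\frac1{u_j}-z_j\Big)^2=\frac{\psi(z_j)^2}{(1-z_j)^2}. \tag{11}$$
Thus $z_j$ increases from $0$ to $z_J=3/4-\delta$, and $\sum_j\psi(z_j)^2\le1$. In particular, $\delta\le J^{-1/2}\to0$.

Fix a small $\theta>0$, and call step $j$ *central* if $|z_j-1/2|\le\theta$. At most $\theta^{-4}$ steps are not central. Once $\delta\le\theta^2$, equation (11) shows that every central step satisfies
$$z_j-z_{j-1}=(4+O(\theta))\psi(z_j)^2.$$
Since $\sqrt\psi$ is $1$-Lipschitz, $\psi=(1+O(\theta))\psi(z_j)$ throughout such a step. Therefore
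$$\int_{z_{j-1}}^{z_j}\frac{dz}{4\psi(z)^2}=1+O(\theta).$$

The update $z_{j-1}\mapsto z_j$ is increasing. It is jointly continuous in $(\rho,z_{j-1})$ at $(2,1/2)$, where its value is $1/2$. So there is $\theta'\in(0,\theta)$ such that, for large $J$, $z_{j-1}\le1/2+\theta'$ implies $z_j\le1/2+\theta$. The central steps thus cover $[1/2-\theta',1/2+\theta']$.

The integrals of $1/(4\psi^2)$ over this interval and over $\mathbb R$ are both $(1+o(1))\frac\pi8\delta^{-3/2}$. Letting $J\to\infty$ and then $\theta\to0$ gives $J\sim\frac\pi8\delta^{-3/2}$. Finally, $2-\rho_J=4\rho_J\delta\sim2(\pi/J)^{2/3}$. ∎

## Appendix D. Proof of Theorem 4

**An extremal sequence.** Take $\rho=\rho_J$, and choose a sequence for which the square in (10) vanishes:
$$x_J=1,\qquad x_{j-1}=u_jz_{j-1}x_j,\qquad b_j=u_jx_j.$$
Then $x_0=0$, the other $x_j$ are positive, and $x_J=b_J$. For $1\le j<J$, Lemma 3 and (3) give
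$$x_j<b_j,\qquad \frac{b_j}{b_{j+1}}=u_jz_j=2\rho z_j(1-z_j)\le\frac\rho2<1.$$
We can therefore define positive numbers by $d_J=1$ and
$$d_j\Big(\frac1{x_j}-\frac1{b_j}\Big)=\Big(\sum_{l>j}d_l\Big)\Big(\frac1{b_j}-\frac1{b_{j+1}}\Big).$$
Backward induction shows that $b_j$ is the weighted harmonic mean of $x_j,\dots,x_J$:
$$\sum_{l\ge j}d_l\Big(\frac1{x_l}-\frac1{b_j}\Big)=0. \tag{12}$$
By (10), $\sum_{j\le l}(x_j^2-x_{j-1}^2)/b_j=2z_lx_l$. Multiply (12) by $x_j^2-x_{j-1}^2$ and sum over $j$ to obtain
$$0=\sum_ld_l(x_l-2z_lx_l)=\sum_ld_l(b_l/\rho-x_l).$$
Now approximate the $d_j$ by positive rationals, rescale them to integers, and redefine $b_j$ by (12). By continuity, we can arrange that
$$\sum_jd_jb_j>\rho'\sum_jd_jx_j. \tag{13}$$

**Helpers and clients.** We use two arms. The first cohort contains $d$ *helpers*. Each puts all its weight on itself and has local means $(1,0)$, so its constraint is $q_n\ge2$.

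A *client* has a nonzero type $\alpha\in[0,\infty)^d$. Let $A=\sum_n\sqrt{\alpha_n}$. The client puts weight $1/2$ on itself and weight $\sqrt{\alpha_n}/(2A)$ on helper $n$. Its local means are $(0,1-2g)$, so its mixed means are $(1/2,1/2-g)$. For a small $\varepsilon>0$, call the client *active* if $g=\varepsilon/(\sqrt2A)$, and *idle* if $g=1/2$.

Arm $2$ is the costly arm of every agent, so we index allocations by agents. The constraint of client $m$ reads
$$\frac{A^2}{q_m}+\sum_{n=1}^d\frac{\alpha_n}{q_n}\le\begin{cases}\varepsilon^2&\text{if active},\\ A^2/2&\text{if idle}.\end{cases} \tag{14}$$
Suppose $y\in(0,\infty)^d$ satisfies $\sum_n\alpha_n/y_n\le1$ for every active client. Allocate $y_n/(\varepsilon^2(1-\sqrt\varepsilon))$ to helper $n$, $A^2\varepsilon^{-5/2}$ to each active client, and $4$ to each idle client. For small $\varepsilon$ this is feasible, and the clients cost $O(\varepsilon^{-3/2})$. Hence
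$$\limsup_{\varepsilon\to0}\varepsilon^2c^\circ\le\|y\|_1. \tag{15}$$

**The instances.** Let $s_j=\sum_{l\ge j}d_l$ and $d=s_1$. For every set $H$ of $s_j$ helpers, place a client of type $(b_j/s_j)\mathbf 1_H$ in cohort $j$. This fixes $W$ and the cohorts.

There is one instance for each chain $[d]=H_1\supset\dots\supset H_J$ with $|H_j|=s_j$. In it, the client of cohort $j$ indexed by $H_j$ is active, and all other clients are idle. Put $H_{J+1}=\emptyset$.

By (12), inequality (15) applies with $y_n=x_l$ on $H_l\setminus H_{l+1}$. By (13), we can thus fix $\varepsilon$ so that every chain satisfies
$$\varepsilon^{-2}\sum_jd_jb_j\ge\rho'c^\circ. \tag{16}$$

**Averaging.** Apply Lemma 1 to the active client of cohort $j$. By (14) and the inequality between arithmetic and harmonic means,
$$\frac1{s_j}\sum_{n\in H_j}\bar\tau_n^j\ge(b_j\varepsilon^{-2}-o(1))\log T.$$
Choose the chain uniformly at random. The sets $H_{j+1},\dots,H_J$ affect only the local means of agents who have not yet arrived. Consequently, $\bar\tau_n^j$ depends only on $H_1,\dots,H_j$. Given these sets, $H_j\setminus H_{j+1}$ is a uniformly random subset of $H_j$ of size $d_j$.

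These differences partition the helpers, each helper has gap $1$, and play counts cannot decrease. Therefore
$$\mathbb E_{\rm chain}\mathcal R(T)\ge\sum_j\mathbb E_{\rm chain}\sum_{n\in H_j\setminus H_{j+1}}(\bar\tau_n^j-1)\ge\Big(\varepsilon^{-2}\sum_jd_jb_j-o(1)\Big)\log T.$$
There are finitely many chains, so one of them has at least the average regret for infinitely many $T$. Together with (16), this proves the theorem. ∎

## Appendix E. Proof of Lemma 9

Up to an additive constant, the objective is $\sum_i\Delta_i(q_i+p_i^2/q_i)$. For $e=(k,m)$, feasibility implies $q_e\ge2w_{m,m}^2/\Delta_e^2>0$. Feasible sublevel sets are therefore compact, and a minimizer exists.

In the variables $v_i=1/q_i$, the constraints are linear and the objective $\sum_i\Delta_i(1/v_i+p_i^2v_i)$ is strictly convex. The minimizer is thus unique, and its first-order optimality condition is (6). If $q_i<p_i$, raising $q_i$ to $p_i$ preserves feasibility and lowers the objective. Hence $q\ge p$.

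For continuity, let $(\Delta^{(s)},p^{(s)})\to(\Delta,p)$ with $\Delta>0$. If $r$ is feasible for $\Delta$, then $\lambda_sr$ is feasible for $\Delta^{(s)}$, where $\lambda_s=\max_e(\Delta_e/\Delta_e^{(s)})^2\to1$. The corresponding minimizers are consequently bounded above, and they are bounded away from zero by feasibility. Every limit point is feasible for $\Delta$ and has objective value at most that of any such $r$. By uniqueness, it equals $\mathcal P_j(\Delta;p)$. ∎

## Appendix F. Proof of Proposition 8

The convergence of the regret is the equality case of (8).

**Upper bound.** Let $C_j=\sum_i\Delta_iq_i^j$, with $C_0=0$. For $1\le l<j$, apply (6) at step $l$, with $p=0$ and $r$ the restriction of $q^j$. This gives $\sum_{i\in\mathcal I_l}\Delta_i(q_i^l)^2/q_i^j\le C_l$. Thus, for all $0\le l<j$,
$$\sum_{i\in\mathcal I_j}\Delta_i\Big(\sqrt{q_i^j}-\sqrt{q_i^l}\Big)^2\le\sum_{i\in\mathcal I_j}\Delta_i\frac{(q_i^j-q_i^l)^2}{q_i^j}\le C_j-C_l. \tag{17}$$

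Let $\mathcal D$ consist of the intervals $(s2^h,(s+1)2^h]\subseteq(0,J]$ with integers $s,h\ge0$. They have $L=1+\lfloor\log_2J\rfloor$ possible lengths. Each $(0,j]$ is a disjoint union of at most $L$ of them. By Cauchy–Schwarz,
$$\max_jq_i^j\le L\sum_{(l,l']\in\mathcal D}\Big(\sqrt{q_i^{l'}}-\sqrt{q_i^l}\Big)^2.$$
Multiply by $\Delta_i$ and sum over $i$. By (17), the intervals of each length contribute at most $C_J=c^\circ$ to the sum. Hence $c_0\le L^2c^\circ$.

**Lower bound.** Index $J+1$ helpers by $\mathbb Z_J\cup\{\star\}$, and let $|n|$ be the cyclic distance from $n$ to $0$. Define
$$h(n)=1+\log\frac{J}{1+|n|}\ge1,\qquad G(t)=\log^2(1+1/t)\,\big(2+\log(1+1/t)\big)^2.$$
The function $G$ is decreasing and integrable on $(0,\infty)$. Put $\Gamma=4\int_0^\infty G(t)\,dt$. For $1\le j\le J$, set
$$y_n^j=h(n-j)^2\quad(n\in\mathbb Z_J),\qquad y_\star^j=2\Gamma(J+j).$$
Since $\sum_nh(n)^2\le2J\int_0^1(1+\log(1/t))^2\,dt=10J$, we have
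$$\|y^J\|_1\le(10+4\Gamma)J,\qquad \sum_n\max_jy_n^j\ge J\log^2J. \tag{18}$$

We claim that, summing over all helpers,
$$\sum_n\frac{(y_n^l)^2}{y_n^j}\le\|y^l\|_1\qquad(l\le j). \tag{19}$$
This is clear for $l=j$, so let $s=j-l>0$. For $n\in\mathbb Z_J$, put $r_n=1+\min\{|n-l|,|n-j|\}$. Each value of $r_n$ occurs at most four times, and
$$D_n:=|h(n-l)-h(n-j)|\le\log(1+s/r_n).$$
The vectors $y^l$ and $y^j$ have the same sum over $\mathbb Z_J$. Using $h\ge1$, we get
$$\sum_{n\in\mathbb Z_J}\Big(\frac{(y_n^l)^2}{y_n^j}-y_n^l\Big)=\sum_{n\in\mathbb Z_J}\frac{(y_n^l-y_n^j)^2}{y_n^j}\le\sum_{n\in\mathbb Z_J}D_n^2(2+D_n)^2\le4\sum_{r\ge1}G(r/s)\le\Gamma s.$$
The coordinate $\star$ contributes $-2\Gamma s\,y_\star^l/y_\star^j\le-\Gamma s$. This proves (19).

Now use the construction of Appendix D, with a single active client in cohort $l$, of type $\alpha_n^l=(y_n^l)^2/\|y^l\|_1$. Fix $j$, and let $v$ be the helper part of $\varepsilon^2q^j$. By (19), inequality (15) applies to the first $j$ cohorts with $y=y^j$. Hence $\|v\|_1\le\|y^j\|_1+o(1)$ as $\varepsilon\to0$.

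Constraint (14) for the client of cohort $j$ gives $\sum_n(y_n^j)^2/v_n\le\|y^j\|_1$. Therefore
$$\sum_n\frac{(v_n-y_n^j)^2}{v_n}\le\|v\|_1-\|y^j\|_1\le o(1),$$
and $v\to y^j$. Combining this with (15) and (18),
$$\liminf_{\varepsilon\to0}\frac{c_0}{c^\circ}\ge\frac{\log^2J}{10+4\Gamma}.$$
A sufficiently small $\varepsilon$ gives the required instance, with $\kappa=1/(11+4\Gamma)$. ∎
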